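\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[a4paper, margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Adjusted Empirical Likelihood for ARFIMA Models with Nearly Exponential, Distribution-free Coverage Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Adjustment and Bartlett correction of empirical likelihood are meant to give accurate confidence regions when the error distribution is unknown. For long-memory series of length $T$, the published Bartlett correction has coverage error $O(\log^3T/T)$ and requires Gaussian data. We consider stationary, invertible ARFIMA models of known orders with independent, identically distributed innovations, and construct a randomized region by permutation calibration of an adjusted empirical likelihood. For any prescribed sequence $L=o(T)$, its coverage error is $O(2^{-L})$, uniformly over the parameters, the mean and all innovation distributions for which the process exists. A version of it has at least nominal coverage for every $T$. If the innovations have finite variance and finite Fisher information and the information matrix is nonsingular, both versions attain the optimal local power of the model with known innovation density. We also prove that the coverage error cannot be removed. At any parameter with $d\ne0$, a region whose coverage is exactly nominal for all smooth innovation distributions contains that parameter with the same probability under every stationary process with a joint density. At $d=0$ our region is exact.\\

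\noindent\textbf{Keywords}: Adaptive inference; Adjusted empirical likelihood; ARFIMA models; Coverage probability; Permutation test; Similar test.
\end{abstract}

\section{Introduction}
Empirical likelihood (EL) produces confidence regions without a parametric model for the errors; see Owen (2001). For independent data, its coverage error falls from order $T^{-1}$ to order $T^{-2}$ after Bartlett correction (DiCiccio et al., 1991). The adjusted empirical likelihood (AEL) of Chen et al. (2008) reaches the same order when suitably tuned (Liu and Chen, 2010). Monti (1997) brought EL to time series through Whittle's estimating equations, and Nordman and Lahiri (2006) and Yau (2012) treated long memory. Piyadi Gamage et al. (2016) proposed AEL for autoregressive fractionally integrated moving average (ARFIMA) models, with the aim of improving coverage under different error distributions. Their simulations show an improvement, but their nominal 95\% intervals still cover with frequency between 0.871 and 0.920. The best theoretical result for long-memory EL that we know of is due to Chan et al. (2014): for Gaussian series, Bartlett correction reduces the error bound from $\log^6T/T$ to $\log^3T/T$. The parametric bootstrap also gives polynomial rates for Gaussian series (Andrews et al., 2006). When the innovation density is unknown, Hallin et al. (1999), Ling (2003) and Robinson (2005) obtained efficient procedures, whose validity is asymptotic for each fixed regular density.

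These results leave open how accurate an ARFIMA confidence region can be when nothing is known about the error distribution, and how much efficiency that accuracy costs. If the innovations could be recovered from the data, sign or permutation tests would be exact. This is the case for fractional processes started at a fixed time, for which Delgado and Velasco (2005) gave exact sign tests. In the stationary model, however, the $t$th residual contains a contribution from infinitely many unobserved innovations, and its standard deviation is of order $t^{-1/2}$. Moreover, the innovation distribution may put a very small mass on very large values. The past can then dominate the whole sample, although no large innovation occurs within it.

In this paper we prove three results for independent, identically distributed (i.i.d.) innovations. First, for any $L=o(T)$ there is a randomized AEL region with coverage error $O(2^{-L})$, uniformly over all innovation distributions for which the process exists. Second, under finite variance, finite Fisher information and a nonsingular information matrix, this region has the local power of the optimal procedure that knows the innovation density. Third, when $d\neq0$, a distribution-free region with zero coverage error has no power against any stationary alternative with a density. Since our region is exact at $d=0$, the memory parameter decides whether informative exact inference is possible. The main tool is a distribution-free inequality which bounds the effect of the entire past, apart from a subspace of dimension $o(T)$, by a tiny multiple of the first observed residuals.

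Several ingredients come from earlier work. Removing a regression nuisance in a way that respects a group of permutations is the idea behind the tests of Lei and Bickel (2021) and Wen et al. (2025). The low numerical rank of Cauchy matrices is well known (Beckermann and Townsend, 2017). Lemma 2 combines classical symmetrization with a counting argument of the kind used by Odlyzko (1988), and S\"oze (2017) used related flips to obtain distribution-free bounds for random polynomials. We use martingale estimating functions as in Mykland (1995), the score criterion of Cox (1985), and the approximation method of Nachbin (1949).

Section 2 constructs the residuals, and Section 3 defines the AEL region. Section 4 states the results on coverage, efficiency and exactness. Section 5 discusses their limitations. All proofs are in the Appendix.

\section{Residuals for ARFIMA Models}
Let $\Phi(z)=1-\sum_{i=1}^p\phi_iz^i$ and $\Theta(z)=1+\sum_{i=1}^q\theta_iz^i$. The parameter is $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q,d)$, of dimension $k=p+q+1$. It ranges over the set $\mathbb B$ on which $|d|<1/2$ and $\Phi$ and $\Theta$ have no zeros in the closed unit disc. The stationary ARFIMA$(p,d,q)$ process is
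\begin{equation}\label{model}
Z_t=\mu+\sum_{j\ge0}c_ja_{t-j},\qquad c_\beta(z)=\sum_{j\ge0}c_jz^j=\frac{\Theta(z)}{\Phi(z)}(1-z)^{-d},
\end{equation}
where the $a_t$ are i.i.d. with distribution $F$. We call $F$ \emph{admissible} for $\beta$ if the series converges almost surely. Such an $F$ may be discrete, skewed or of infinite variance. Both $\mu$ and $F$ are unknown. To simplify the indexing, the observations are labelled $Z_{-p},\dots,Z_T$.

Write $B$ for the backward shift, $(1-z)^{-d}=\sum_j\kappa_j(d)z^j$ and $\Lambda(z)=(1-z)\Theta(z)$. For a candidate $\beta$, compute
\[
X_t=(1-B)\Phi(B)Z_t,\qquad e_t=\sum_{j=0}^{t-1}\kappa_j(-d)X_{t-j},\qquad 1\le t\le T.
\]
By a classical binomial identity, the past enters $e_t$ through a Cauchy matrix.

\begin{lem}
Let $\beta$ be the true parameter, let $F$ be admissible, and put $b_t=\Lambda(B)a_t$. Almost surely,
\begin{equation}\label{cauchy}
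e_t=b_t+u_t\sum_{s\ge0}\frac{v_sb_{-s}}{t+s},\qquad u_t=\prod_{i=1}^{t-1}\Big(1-\frac di\Big),\quad v_s=d\prod_{i=1}^{s}\Big(1+\frac di\Big).
\end{equation}
Moreover, $1/t\le u_t\le t$ and $|d|/(s+1)\le|v_s|\le|d|(s+1)$.
\end{lem}

Choose integers $L\ge2$, $m\ge3$ and $K$ such that
\begin{equation}\label{tuning}
4n\le K\le T-m,\qquad\text{where } n=45(q+2)L.
\end{equation}
Expanding the kernel about $t=T$ gives
\[
\frac1{t+s}=\sum_{j=0}^{K-1}\frac{(T-t)^j}{(T+s)^{j+1}}+\rho_t(s),\qquad \rho_t(s)=\frac1{t+s}\Big(\frac{T-t}{T+s}\Big)^K.
\]
The series $\sum_sv_sb_{-s}(T+s)^{-j-1}$ converge by Abel's test. Hence the sum in \eqref{cauchy} is a polynomial in $t$ of degree less than $K$, plus
\[
R_t=\sum_{s\ge0}v_sb_{-s}\rho_t(s).
\]
This remainder is controlled by the observable quantity $M=\max_{1\le t\le n}|e_t|$, whatever $F$ may be.

\begin{prop}
Assume \eqref{tuning}. Let $\beta\in\mathbb B$ be the true parameter and let $F$ be admissible. With probability at least $1-3\cdot2^{-L}$,
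\[
\max_{K<t\le T}|R_t|\le T^3(8T/n)^n\,e^{-K^2/(2T)}\,M.
\]
\end{prop}

Let $\ell=\lfloor(T-K)/m\rfloor$. We identify a vector indexed by $t=K+1,\dots,K+m\ell$ with the $\ell\times m$ array obtained by filling in its entries row by row, and write $\|\cdot\|$ for its Euclidean norm. Let $\mathcal L$ be the lower triangular Toeplitz matrix of order $m\ell$ formed from the coefficients of $1/\Lambda(z)$. Let $V_\beta$ be the image under $\mathcal L$ of the span of the first $q+1$ unit vectors and the vectors $(u_tt^j)_t$, $0\le j<K$. The vectors $(b_t)_t$ and $\mathcal L^{-1}(a_t)_t$ differ only in their first $q+1$ entries. At the true parameter, therefore,
\begin{equation}\label{decomp}
\hat A:=\mathcal L(e_t)_t\in A+\mathcal R+V_\beta,\qquad A=(a_t)_t,\quad \mathcal R=\mathcal L(u_tR_t)_t.
\end{equation}
Let $H$ be the orthogonal projection of $\mathbb R^\ell$ onto the span of all columns of all arrays in $V_\beta$. It is not random, and its rank is at most $2mK$. The residual array is
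\begin{equation}\label{Y}
Y=(I-H)\hat A+\tau\mathcal E,\qquad \tau=Me^{-K^2/(4T)},
\end{equation}
where $\mathcal E$ is an $\ell\times m$ array of independent $N(0,1)$ variables, independent of the data. The projection treats all columns alike, and the small added noise will hide $\mathcal R$.

\section{Adjusted Empirical Likelihood with Permutation Calibration}
Define vectors $\chi_j=\chi_j(\beta)\in\mathbb R^k$ and a matrix $\Gamma$ by
\[
\chi(z)=\frac{\partial\log c_\beta(z)}{\partial\beta}=\sum_{j\ge1}\chi_jz^j,\qquad \Gamma(\beta)=\sum_{j\ge1}\chi_j\chi_j^\top.
\]
The last component of $\chi_j$ is $1/j$, and the others decay geometrically.

The first column of $Y$ is used to estimate the score function. Fix a sequence $\varphi_1,\varphi_2,\dots$ of smooth, compactly supported functions that is uniformly dense in $C_0(\mathbb R)$. By inserting copies of the zero function, arrange that $|\varphi_s|$, $|\varphi_s'|$ and $|\varphi_s''|$ are at most $s$. Let $\hat s$ be the smallest minimizer of $\sum_i(\varphi_s^2-2\varphi_s')(Y_{i1})$ over $s\le m$, and put $\hat\varphi=\varphi_{\hat s}-\ell^{-1}\sum_i\varphi_{\hat s}(Y_{i1})$. Each row supplies one estimating function,
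\begin{equation}\label{psi}
\psi_i=m^{-1/2}\sum_{2\le j'<j\le m}\chi_{j-j'}\,\hat\varphi(Y_{ij})Y_{ij'},\qquad i=1,\dots,\ell.
\end{equation}
With $\bar\psi$ their average, add the point $\psi_{\ell+1}=-\max(1,\tfrac12\log\ell)\,\bar\psi$ of Chen et al. (2008). The AEL statistic is
\[
W^*(Y)=-2\max\Big\{\sum_{i=1}^{\ell+1}\log\{(\ell+1)p_i\}:\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\psi_i=0\Big\}.
\]
Score equations can have spurious roots, so we include a term that detects distant alternatives. Writing $Y_j$ for the $j$th column, let
\begin{equation}\label{W}
W(Y)=\min\{W^*(Y),m\}+m^2Q(Y),\qquad Q(Y)=\sum_{s=1}^{m-1}2^{-s}\Big|\frac1{m\ell}\sum_{j=1}^{m-s}Y_j^\top Y_{j+s}\Big|.
\end{equation}

For a permutation $\pi$ of $\{1,\dots,m\}$, let $Y^\pi$ be $Y$ with its columns permuted. With $U$ an independent uniform variable on $(0,1)$, define the p-value and the confidence region by
\begin{align*}
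\hat\alpha(\beta)&=\frac1{m!}\sum_\pi\big[1\{W(Y^\pi)>W(Y)\}+U\,1\{W(Y^\pi)=W(Y)\}\big],\\
\mathcal C_\alpha&=\{\beta\in\mathbb B:\hat\alpha(\beta)>\alpha\}.
\end{align*}
The same $\mathcal E$ and $U$ are used for all $\beta$.

\section{Properties of the Confidence Region}
\subsection{Coverage Probabilities}
\begin{thm}
Assume \eqref{tuning}. For every $\beta\in\mathbb B$, every $\mu$, every admissible $F$ and every $\alpha\in(0,1)$,
\[
\big|\Pr\nolimits_{\beta,\mu,F}(\beta\in\mathcal C_\alpha)-(1-\alpha)\big|\le\delta_T:=3\cdot2^{-L}+T^{q+6}(8T/n)^ne^{-K^2/(4T)}.
\]
If $d=0$, the left side is zero. Both statements remain true if $W$ is replaced by any measurable real function of the array.
\end{thm}

The bound does not deteriorate near $d=1/2$, near unit roots or near common factors of $\Phi$ and $\Theta$. For asymptotic statements we take
\begin{equation}\label{rates}
\log T\le L=o(T),\qquad K=\lceil T^{3/4}L^{1/4}\rceil,\qquad m=\lfloor\log(T/L)\rfloor.
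\end{equation}
The lower bound on $L$ is no restriction on the attainable accuracy, since $L$ can be increased.

\begin{cor}
Under \eqref{rates}, for all sufficiently large $T$,
\[
\sup_{\beta\in\mathbb B,\ \mu,\ F\ \mathrm{admissible}}\big|\Pr\nolimits_{\beta,\mu,F}(\beta\in\mathcal C_\alpha)-(1-\alpha)\big|\le4\cdot2^{-L}.
\]
The region $\mathcal C_{\alpha-\delta_T}$, taken to be $\mathbb B$ if \eqref{tuning} fails, $L<2$, $m<3$ or $\delta_T\ge\alpha$, has coverage at least $1-\alpha$ for every $T$, $\beta$, $\mu$ and admissible $F$.
\end{cor}

For example, the error can be made $O(e^{-T/\log\log T})$.

\subsection{Efficiency}
Accurate coverage alone could be obtained by ignoring the data. The next theorem shows that $\mathcal C_\alpha$ loses no information to first order. We write $\chi_k^2(\lambda)$ for a noncentral chi-square variable.

\begin{thm}
Assume \eqref{rates}, and let $F$ have mean zero and variance $\sigma^2\in(0,\infty)$.

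(i) Suppose that $F$ has an absolutely continuous density $f$ with $I_f=\int(f'/f)^2f<\infty$. Let $\beta_T\to\beta\in\mathbb B$ with $\Gamma(\beta)$ nonsingular, and put $J=\sigma^2I_f\Gamma(\beta)$. For every $h\in\mathbb R^k$,
\[
\Pr\nolimits_{\beta_T+h/\sqrt T,\,\mu,F}(\beta_T\notin\mathcal C_\alpha)\longrightarrow\Pr\{\chi^2_k(h^\top Jh)>\chi^2_{k,1-\alpha}\}.
\]

(ii) Let $\beta,\beta_1\in\mathbb B$ have memory parameters $d,d_1$. If $c_{\beta_1}\ne c_\beta$ and $d_1-d<1/2$, then $\Pr_{\beta_1,\mu,F}(\beta\in\mathcal C_\alpha)\to0$.

Both parts also hold for $\mathcal C_{\alpha-\delta_T}$.
\end{thm}

The proof shows that $J$ is the information matrix of a locally asymptotically normal experiment in which $\mu$, $f$ and all presample innovations are known. Thus the limit in (i) is the maximin power bound on each ellipsoid $h^\top Jh=\text{constant}$, even for tests that use this knowledge. Whittle's method has noncentrality $h^\top\Gamma h$. The gain is the factor $\sigma^2I_f\ge1$, which equals $5/4$ for $t_5$ errors and $5$ for centered $\chi^2_5$ errors. The condition $d_1-d<1/2$ in (ii) always holds in the long-memory range $0\le d,d_1<1/2$.

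\subsection{Exact Coverage}
Let $\mathcal F_0$ consist of the convolutions $F_1*N(0,\sigma^2)$, where $\sigma>0$ and $F_1$ has mean zero and moments of all orders. These distributions have smooth positive densities and finite Fisher information.

\begin{thm}
Fix a sample length, a mean $\mu$, and $\beta\in\mathbb B$ with $d\ne0$. Let $\mathcal C$ be any confidence region, possibly randomized, such that $\Pr_{\beta,\mu,F}(\beta\in\mathcal C)=1-\alpha$ for all $F\in\mathcal F_0$. Then $\Pr(\beta\in\mathcal C)=1-\alpha$ under every strictly stationary process for which the sample has a Lebesgue density.
\end{thm}

In particular, such a region is as likely to contain $\beta$ under any other Gaussian ARFIMA model as it is when $\beta$ is true. By Theorems 1--3, exactly distribution-free tests of $\beta$ with nontrivial power against these alternatives exist for large $T$ if and only if $d=0$.

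\section{Discussion}
For stationary ARFIMA models with i.i.d. innovations, every subexponential order of coverage error can be attained uniformly in the error distribution. At regular distributions this costs no local efficiency. Zero error is compatible with efficiency at $d=0$, while at $d\neq0$ it excludes all power against stationary alternatives with densities.

These are results about what is attainable. The constants have not been optimized, and the bound in Theorem 1 is uninformative at the sample sizes simulated by Piyadi Gamage et al. (2016). We make no claim about numerical performance there. Theorem 2 concerns the probability of covering given false values and does not bound the diameter of the region. The innovation variance is not part of $\beta$; it need not exist, and distribution-free inference about it meets the obstruction of Bahadur and Savage (1956). We have not determined whether an error $e^{-cT}$ with fixed $c>0$ is compatible with full efficiency.

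\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma 1]
The case $d=0$ is immediate, so let $d\ne0$. The transfer function of $X_t$ is $(1-z)^{-d}\Lambda(z)$. Regrouping its series gives $X_t=\sum_j\kappa_j(d)b_{t-j}$. The boundary terms in the regrouping vanish, because $c_ja_{t-j}\to0$ and $c_j/\kappa_j(d)\to\Theta(1)/\Phi(1)\ne0$. Hence $e_t=b_t+\sum_{s\geq 0}C_{t,s}b_{-s}$, where $C_{t,s}=\sum_{j<t}\kappa_j(-d)\kappa_{t+s-j}(d)$.

We have $\kappa_s(d)=v_{s-1}/s$ and $\kappa_t(-d)=-du_t/t$. The formula $C_{t,s}=u_tv_s/(t+s)$ holds for $t=1$, and follows by induction on $t$ from
\[
C_{t+1,s-1}=C_{t,s}+\kappa_t(-d)\kappa_s(d)=u_tv_{s-1}\Big\{\frac{s+d}{s(t+s)}-\frac d{ts}\Big\}=\frac{u_{t+1}v_{s-1}}{t+s}.
\]
The bounds follow from $i/(i+1)\le1\pm d/i\le(i+1)/i$.
\end{proof}

Let $\nu$ be a median of $F$.

\begin{lem}
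Let $E$ be a measurable set of innovation sequences with $\Pr(E)\ge2^{1-L}$, let $\mathcal I$ be a finite nonempty set of indices, and let $y\ge0$. Suppose that two sequences cannot both belong to $E$ if they differ by more than $y$ at each index of a nonempty subset of $\mathcal I$ of size at most $L$, and agree elsewhere. Then $\Pr(|a_0-\nu|>y)\le6L/|\mathcal I|$.
\end{lem}

\begin{proof}
Let $(a_t')$ be an independent copy of $(a_t)$ and put $\varpi=\Pr(|a_0-a_0'|>y)$. Suppose that $|\mathcal I|\varpi\ge3L$. By Markov's inequality applied to the exponential of minus the count, the probability that fewer than $L$ indices $t\in\mathcal I$ have $|a_t-a_t'|>y$ is at most $\exp\{L-3(1-e^{-1})L\}<2^{-L}$.

If there are at least $L$ such indices, take the first $L$. Condition on all unordered pairs $\{a_t,a_t'\}$, and on $a_t$ at all other indices. There remain $2^L$ equally likely sequences, of which at most one lies in $E$. Thus $\Pr(E)<2^{1-L}$, a contradiction. So $\varpi<3L/|\mathcal I|$, and the symmetrization inequality $\Pr(|a_0-\nu|>y)\le2\varpi$ completes the proof.
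\end{proof}

We also need a bound for partial fractions. Put $\Pi_j(x)=\prod_{i=1}^j(x+i)$. If $P$ is a polynomial of degree less than $j$, then
\begin{equation}\label{pf}
\frac{P(x)}{\Pi_j(x)}=\sum_{i=1}^j\frac{\gamma_i}{x+i},\qquad\gamma_i=\frac{P(-i)}{\Pi_j'(-i)},\qquad\sum_{i=1}^j|\gamma_i|\le\Big(\frac7j\Big)^j\max_{1\le i\le j}|P(-i)|.
\end{equation}
Indeed, $\sum_i1/|\Pi_j'(-i)|=2^{j-1}/(j-1)!\le(7/j)^j$.

\begin{proof}[Proof of Proposition 1]
If $d=0$ then $R_t=0$, so assume $d\ne0$. Put $r=q+2$ and $N=rL$. Then $N\ge2r\ge4$ and $n=45N$. The polynomial $\Lambda$ has degree less than $r$ and constant term one. Its coefficients sum to zero, and their absolute values sum to at most $2^{r-1}$. In particular, $b_t=\Lambda(B)(a_t-\nu)$.

Choose a constant $M_0\ge0$ with
\[
\Pr(M<M_0)\le2^{1-L}\le\Pr(M\le M_0).
\]
Let $E$ be the set of sequences for which the series in \eqref{cauchy} converge and $M\le M_0$.

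\emph{Step 1: $M_0$ controls the tails of $F$.} Suppose that some of $a_1,\dots,a_n$ are changed, and that $t$ is the first changed index. Then $e_t$ changes by the same amount as $a_t$. Lemma 2 gives
\begin{equation}\label{tail1}
\Pr(|a_0-\nu|>2M_0)\le6L/n.
\end{equation}

Next let $S\ge N$ be an integer and $\mathcal I=\{-S,\dots,-r\}$, so that $|\mathcal I|\ge S/2$. Consider two distinct sequences in $E$ that differ only in $\mathcal I$, at no more than $L$ indices. Let $-s_0$ be the earliest of these, and write $\nabla$ for differences between the two sequences. Then $\nabla b_t=0$ for $t\ge1$, and $\nabla b_{-s_0}=\nabla a_{-s_0}$. Also $\nabla b_{-s}=0$ for $s$ outside some set $D_0\subset\{0,\dots,S\}$ of exactly $N$ points containing $s_0$. Apply \eqref{pf} with $j=N$ to
\[
P(x)=\Pi_N(s_0)\prod_{s\in D_0\setminus\{s_0\}}\frac{x-s}{s_0-s}.
\]
We have $\Pi_N(s_0)\le(2S)^N$, and $i+s\le2S$ for $i\le N$ and $s\in D_0$. Since $D_0$ consists of distinct integers, $\prod_{s\ne s_0}|s_0-s|\ge(N-1)!/2^{N-1}\geq (N/7)^N$. Hence $\sum_i|\gamma_i|\le(14S/N)^{2N}/(2S)$. By \eqref{cauchy},
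\[
v_{s_0}\nabla a_{-s_0}=\sum_{i=1}^N\gamma_i\nabla e_i/u_i.
\]
Using $|\nabla e_i|\le2M_0$, $1/u_i\le N$ and $|v_{s_0}|\ge|d|/(2S)$, we obtain
\[
|d\,\nabla a_{-s_0}|\le2NM_0(14S/N)^{2N}\le M_0(28S/N)^{2N}.
\]
Lemma 2 now gives $\Pr\{|d|\,|a_0-\nu|>M_0(28S/N)^{2N}\}\le12L/S$. Taking $S=\lceil(s+N)^2/N\rceil$ yields
\begin{equation}\label{tail2}
\Pr\big[|d|\,|a_0-\nu|>M_0\{8(1+s/N)\}^{4N}\big]\le\frac{12LN}{(s+N)^2},\qquad s\ge0.
\end{equation}

\emph{Step 2: few innovations are exceptional.} Call an index $t\le n$ bad if $t>-r$ and $|a_t-\nu|>2M_0$, or if $t\le0$ and $|d|\,|a_t-\nu|>M_0\{8(1+|t|/N)\}^{4N}$. Different indices are bad independently. By \eqref{tail1} and \eqref{tail2}, the expected number of bad indices is at most $7L+15L$. The probability that there are more than $40L$ is therefore at most $\exp\{22(e-1)L-40L\}\le2^{-L}$.

From now on we work on the event that $M\ge M_0$ and at most $40L$ indices are bad. It has probability at least $1-3\cdot2^{-L}$. Let $D$ be the set of integers $s\ge-n$ such that one of $-s,-s-1,\dots,-s-r+1$ is bad. Then $|D|\le40N$, and
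\begin{equation}\label{good1}
|b_i|\le2^rM\qquad(1\le i\le n,\ -i\notin D).
\end{equation}
For $s\ge0$ outside $D$, the inequality $r\le N/2$ gives $|d\,b_{-s}|\le M\{16(1+s/N)\}^{4N}$. Consequently,
\begin{equation}\label{good2}
|v_sb_{-s}|\le nM\,720^{4N}(1+s/n)^{4N+1}\qquad(s\ge0,\ s\notin D).
\end{equation}

\emph{Step 3: interpolation removes the exceptional terms.} Fix $K<t\le T$ and put $\eta=e^{-K^2/(2T)}$. The rational function $g=\rho_t\Pi_n$ is analytic on $\operatorname{Re}w\ge-2n$ and is $O(|w|^{n-K-1})$ at infinity. Let $P$ be its interpolation polynomial at the points of $D$, with $P=0$ if $D$ is empty, and let $\omega(x)=\prod_{s\in D}(x-s)$. For real $x\ge-n$, Hermite's remainder formula, with the contour moved to a vertical line, gives
\[
|g(x)-P(x)|\le\frac1{2\pi}\int_{\operatorname{Re}w=-2n}\Big|\frac{\omega(x)}{\omega(w)}\Big|\,\frac{|g(w)|}{|w-x|}\,|dw|.
\]
On this line $|w-x|\ge1$, $|w+t|\ge1$, and $|w+i|\le|w+T|$ for $1\le i\le n$. Since $t-2n\ge K/2$,
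\[
|g(w)|\le\Big(\frac{T-t}{T-2n}\Big)^K\frac{(T-2n)^{n+2}}{|w+T|^2}\le\eta\,\frac{(T-2n)^{n+2}}{|w+T|^2}.
\]
For $s\in D$ we also have $|x-s|/|w-s|\le|x-s|/(s+2n)\le\max(1,1+x/n)$. Integration gives
\begin{equation}\label{interp}
|g(x)-P(x)|\le\eta\,T^{n+1}\max(1,1+x/n)^{40N},\qquad x\ge-n.
\end{equation}

Let $\gamma_1,\dots,\gamma_n$ be the coefficients of $P/\Pi_n$ in \eqref{pf}. Since $g(-i)=0$ for $1\le i\le n$, we have $\gamma_i=0$ whenever $-i\in D$, and \eqref{interp} gives $\sum_i|\gamma_i|\le\eta T(7T/n)^n$. By \eqref{cauchy},
\[
R_t=\sum_{i=1}^n\gamma_i\frac{e_i-b_i}{u_i}+\sum_{s\ge0,\ s\notin D}v_sb_{-s}\frac{g(s)-P(s)}{\Pi_n(s)}.
\]
By \eqref{good1}, the first sum is at most $\eta T(7T/n)^nn(1+2^r)M$ in absolute value. For the second, use \eqref{good2}, \eqref{interp} and $\Pi_n(s)\ge(n/e)^n(1+s/n)^n$. It is at most
\[
\eta T(eT/n)^n\,720^{4N}nM\sum_{s\ge0}(1+s/n)^{1-N}\le\eta T(7T/n)^nn^2M,
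\]
because $N\ge4$ and $e\cdot720^{4/45}<7$. Finally, $n(1+2^r)+n^2\le2^rT^2\le(8/7)^nT^2$.
\end{proof}

\begin{proof}[Proof of Theorem 1 and Corollary 1]
By \eqref{decomp}, $Y=Y^0+(I-H)\mathcal R$, where
\[
Y^0=(I-H)A+\tau\mathcal E.
\]
The scale $\tau$ depends only on the $a_t$ with $t\le n$, so it is independent of $(A,\mathcal E)$. Given $\tau$, the columns of $Y^0$ are i.i.d. The randomized permutation p-value computed from $Y^0$ is therefore exactly uniform, for any statistic. If $d=0$, then $Y=Y^0$.

In general, $1/\Lambda$ is a product of at most $q+1$ geometric series with ratios of modulus at most one. Hence $\mathcal L$ has operator norm at most $T^{q+1}$, and $\|\mathcal R\|\le T^{q+3}\max_{K<t\le T}|R_t|$. On the event of Proposition 1,
\[
\|\mathcal R\|\le T^{q+6}(8T/n)^ne^{-K^2/(4T)}\,\tau.
\]
Given all the innovations, $Y$ and $Y^0$ are Gaussian with covariance $\tau^2I$. If $\tau>0$, their total variation distance is at most $\|\mathcal R\|/\tau$. If $\tau=0$, they coincide on this event. Thus
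\begin{equation}\label{tv}
\text{the laws of }((a_t)_{t\in\mathbb Z},Y)\text{ and }((a_t)_{t\in\mathbb Z},Y^0)\text{ are within }\delta_T\text{ in total variation},
\end{equation}
which proves the theorem.

Under \eqref{rates}, the conditions on the tuning constants hold for large $T$. The logarithm of the second term of $\delta_T$ is at most
\[
L\big\{q+6+45(q+2)\log(8T/L)-\tfrac14(T/L)^{1/2}\big\},
\]
which is eventually below $-L$. The last claim of the corollary is Theorem 1 at level $\alpha-\delta_T$.
\end{proof}

\begin{proof}[Proof of Theorem 2(i)]
Write $\varphi_f=-f'/f$, and let $\|\cdot\|_F$ be the norm of $L^2(F)$. The vectors $\zeta_t=\varphi_f(a_t)\sum_{j\ge1}\chi_j(\beta)a_{t-j}$ are stationary ergodic martingale differences with covariance $J$. Hence $\Delta_T=T^{-1/2}\sum_{t=1}^T\zeta_t$ converges in law to $N(0,J)$. In Steps 1--3 the true parameter is $\beta_T$, and we prove that
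\begin{equation}\label{pexp}
\hat\alpha(\beta_T)=1-G_k(\Delta_T^\top J^{-1}\Delta_T)+o_p(1),
\end{equation}
where $G_k$ is the $\chi^2_k$ distribution function.

By \eqref{tv}, we may replace $Y$ by $Y^0$, and we drop the superscript. Since $EM=O(T^2)$ and $K^2/T\ge\sqrt T$, we have $\Pr(\tau>1/T)\to0$. By conditioning, it suffices to treat a nonrandom sequence $\tau\le1/T$. The column pairs $(A_j,Y_j)$ are then i.i.d. With $\epsilon=(K/T)^{1/2}$,
\begin{equation}\label{close}
EY_jY_j^\top\le(\sigma^2+1)I,\qquad\ell^{-1}E\|Y_j-A_j\|^2=\sigma^2\ell^{-1}\operatorname{rank}H+\tau^2=O(m^2\epsilon^2).
\end{equation}
Call a quantity negligible if it is $O_p(m^C\epsilon)$ for some constant $C$. By \eqref{rates}, negligible quantities tend to zero in probability, and $\ell^{-1/2}$ is negligible.

\emph{Step 1: the estimated score.} Integration by parts gives $\int(\varphi_s^2-2\varphi_s')\,dF=\|\varphi_s-\varphi_f\|_F^2-I_f$. For $s\le m$, the functions $\varphi_s$ and $\varphi_s^2-2\varphi_s'$ are bounded and Lipschitz with constants $O(m^2)$. By \eqref{close}, their averages over the first column differ from their $F$-integrals by $O\{m^2(m\epsilon+\ell^{-1/2})\}$ in $L^1$. The maximum difference over $s\le m$ is therefore negligible. The $\varphi_s$ are dense in $L^2(F)$ and $\int\varphi_f\,dF=0$. So $\bar\varphi=\varphi_{\hat s}-\int\varphi_{\hat s}\,dF$ satisfies $\|\bar\varphi-\varphi_f\|_F=o_p(1)$, and the constant $c=\hat\varphi-\bar\varphi$ is negligible.

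\emph{Step 2: the statistic.} Condition on $(A_1,Y_1)$. For $2\le j'<j$, write
\[
\hat\varphi(Y_{ij})Y_{ij'}-\bar\varphi(A_{ij})A_{ij'}=\{\hat\varphi(Y_{ij})-\bar\varphi(A_{ij})\}Y_{ij'}+(Y_{ij'}-A_{ij'})\bar\varphi(A_{ij}).
\]
If $x$ and $y$ are independent vectors with $Eyy^\top\le\lambda I$, then both $E(\sum_ix_iy_i)^2$ and $E\sum_ix_i^2y_i^2$ are at most $\lambda E\|x\|^2$. Apply this to the two terms, with $\lambda=\sigma^2+1$ and $\lambda=m^2$ respectively. After division by $\ell$, the bounds are $O(m^4\epsilon^2+c^2)$. Their square roots remain negligible when summed over the fewer than $m^2$ pairs $(j',j)$.

Next, for centered $\varphi\in L^2(F)$, the products $\varphi(A_{ij})A_{ij'}$ with $j'<j$ are orthogonal. Replacing $\bar\varphi$ by $\varphi_f$ and $\chi_j(\beta_T)$ by $\chi_j(\beta)$ thus changes each row sum by a centered vector with conditional second moment
\[
O\Big\{\|\bar\varphi-\varphi_f\|_F^2+\sum_j\|\chi_j(\beta_T)-\chi_j(\beta)\|^2\Big\}=o_p(1),
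\]
and these changes are conditionally independent across rows. With
\[
\psi_i^0=m^{-1/2}\sum_{2\le j'<j\le m}\chi_{j-j'}(\beta)\varphi_f(A_{ij})A_{ij'},\qquad S(A)=\ell^{-1/2}\sum_{i=1}^{\ell}\psi_i^0,
\]
we conclude that
\begin{equation}\label{repl}
\ell^{1/2}\bar\psi=S(A)+o_p(1),\qquad\ell^{-1}\sum_{i=1}^{\ell}\|\psi_i-\psi_i^0\|^2=o_p(1).
\end{equation}

The difference between $\psi_i^0$ and $m^{-1/2}$ times the sum of $\zeta_t$ over row $i$ is a sum of martingale differences. Its second moment tends to zero, because $\sum_j\|\chi_j\|^2<\infty$ and $m\to\infty$. Since $m\ell/T\to1$, this gives $S(A)=\Delta_T+o_p(1)$. It also shows that $\psi_1^0$ converges in law to $N(0,J)$ together with its second moments, so $\|\psi_1^0\|^2$ is uniformly integrable. The $\psi_i^0$ are i.i.d., and \eqref{repl} now yields
\[
\ell^{1/2}\bar\psi=O_p(1),\qquad\ell^{-1}\sum_i\psi_i\psi_i^\top=J+o_p(1),\qquad\max_i\|\psi_i\|=o_p(\ell^{1/2}).
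\]
These three properties persist when $\psi_{\ell+1}=o_p(1)$ is included, and zero is then interior to the convex hull with probability tending to one. They are the hypotheses of the usual quadratic expansion of EL (Owen, 2001, Section 11.2), which gives $W^*=\ell\bar\psi^\top J^{-1}\bar\psi+o_p(1)$. Also $EQ(Y)=O(\ell^{-1/2})$, by \eqref{close} and independence of the columns. Hence
\begin{equation}\label{Wexp}
W(Y)=S(A)^\top J^{-1}S(A)+o_p(1).
\end{equation}

\emph{Step 3: the permutation distribution.} Let $\pi$ and $\pi'$ be independent uniform permutations. By exchangeability, \eqref{Wexp} also holds for $(Y^\pi,A^\pi)$ and $(Y^{\pi'},A^{\pi'})$. Given the permutations, $(S(A^\pi),S(A^{\pi'}))$ is a normalized sum of i.i.d. centered vectors with uniformly integrable squares. Its two marginal covariances tend to $J$.

Two products $\varphi_f(A_{ij})A_{ij'}$ from the same row are uncorrelated unless they involve the same unordered pair of columns. Two given pairs of positions receive the same pair of columns under $\pi$ and $\pi'$ with probability $1/\binom m2$. The expected norm of the cross-covariance is therefore at most
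\[
\frac{\sigma^2I_f}{m\binom m2}\Big(\sum_{j'<j\le m}\|\chi_{j-j'}\|\Big)^2=O\Big(\frac{\log^2m}m\Big).
\]
By Lindeberg's theorem, $(W(Y^\pi),W(Y^{\pi'}))$ converges in law to a pair of independent $\chi_k^2$ variables. As in Hoeffding (1952), the permutation distribution function at any $x$ then has mean tending to $G_k(x)$ and variance tending to zero. The convergence is uniform because $G_k$ is continuous. This proves \eqref{pexp}.

\emph{Step 4: local alternatives.} Put $\tilde\beta=\beta_T+h/\sqrt T$, with memory parameter $\tilde d$. Enlarge the experiment by revealing all $a_t$ with $t<-p$. Under either parameter, the remaining innovations are recovered by a triangular map with unit Jacobian. Under $\beta_T$, the log-likelihood ratio is thus $\sum_{t=-p}^T\log\{f(a_t+y_t)/f(a_t)\}$, where
\[
y_t=[1/c_{\tilde\beta}]_{t+p+1}(B)\,\{c_{\beta_T}(B)-c_{\tilde\beta}(B)\}a_t
\]
and $[\,\cdot\,]_j$ denotes the first $j$ terms of a power series. The variable $y_t$ depends only on innovations before time $t$.

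Fix $\kappa\in(|d|,1/2)$. Uniformly for large $T$, the coefficients of $1/c_{\tilde\beta}$ are $O(j^{-1-\tilde d})$, and their differences are $O(j^{-2-\tilde d})$. At $z=e^{\mathrm i\lambda}$, $0<|\lambda|\le\pi$, summation by parts bounds the sum of the terms with $x\le j<2x$ by
\[
Cx^{-\tilde d}\min\{1,(x|\lambda|)^{-1}\}\le Cx^{-\kappa}|\lambda|^{\tilde d-\kappa}.
\]
Summing over dyadic blocks gives $|1/c_{\tilde\beta}-[1/c_{\tilde\beta}]_j|\le Cj^{-\kappa}|\lambda|^{\tilde d-\kappa}$. For any $\varepsilon>0$ and large $T$, we also have $\sqrt T|c_{\beta_T}-c_{\tilde\beta}|\le C|\lambda|^{-d-\varepsilon}$. For small $\varepsilon$, the product of these two bounds has $L^2$ norm $O(j^{-\kappa})$. By dominated convergence, $\sqrt T(c_{\beta_T}/c_{\tilde\beta}-1)\to-h^\top\chi$ in $L^2$, with $\chi$ evaluated at $\beta$. Therefore
\[
\sum_tE\{y_t+T^{-1/2}h^\top\chi(B)a_t\}^2\to0.
\]
By the ergodic theorem, $\max_t|y_t|\to0$ and $\sum_ty_t^2\to\sigma^2h^\top\Gamma h$ in probability.

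We use the following standard expansion (Drost et al., 1997; Koul and Schick, 1997). If $I_f<\infty$ and predictable shifts $y_t$ satisfy $\max_t|y_t|\to0$ and $\sum_ty_t^2\to v$ in probability, for a constant $v$, then
\[
\sum_t\log\frac{f(a_t+y_t)}{f(a_t)}=-\sum_ty_t\varphi_f(a_t)-\tfrac12I_fv+o_p(1).
\]
Here the right side is $h^\top\Delta_T-\frac12h^\top Jh+o_p(1)$. So the alternatives are contiguous, and \eqref{pexp} holds under them as well, with $\Delta_T$ regarded as a statistic of the enlarged experiment. By Le Cam's third lemma, $\Delta_T$ converges under them to $N(Jh,J)$. This proves (i), for the level $\alpha$ and for any levels tending to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem 2(ii)]
Since $d_1-d<1/2$, the process $\xi_t=(c_{\beta_1}/c_\beta)(B)a_t$ is stationary with finite variance. Its autocovariances $\gamma(s)$ tend to zero. They do not all vanish for $s\ge1$. Otherwise $c_{\beta_1}/c_\beta$ would have constant modulus on the circle, which forces $d_1=d$. The ratio would then be a rational function without zeros or poles in the closed disc, and hence identically one.

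The process $\Lambda(B)\xi_t$ has bounded spectral density. Thus \eqref{cauchy} and \eqref{decomp} hold with $\xi$ in place of $a$, the series converging in $L^2$. Let $\Xi$ be the array of the $\xi_t$. We have $\tau=o_p(1)$ as before. For $t>K$,
\[
(ER_t^2)^{1/2}\le C\sum_{s\ge0}(s+1)\rho_t(s)=O(Te^{-K^2/T}),
\]
so $\|\mathcal R\|=o_p(1)$.

Suppose for a moment that $\xi$ is a finite moving average, of order less than $m$. Its columns then have uncorrelated entries, so $E\|H\Xi\|^2=O(m^2K)$. The products $\Xi_{ij}\Xi_{ij'}$ are uniformly integrable and one-dependent in $i$. Hence
\[
T^{-1}E\|H\Xi\|^2\to0,\qquad\max_{j\ne j'}E\big|\ell^{-1}\Xi_j^\top\Xi_{j'}-\gamma(j-j')\big|\to0.
\]
Both limits extend to the actual $\xi$, by $L^2$ approximation with finite moving averages.

The first limit gives $\|Y-\Xi\|^2=o_p(T)$, so $\max_\pi|Q(Y^\pi)-Q(\Xi^\pi)|=o_p(1)$ by the Cauchy--Schwarz inequality. The second gives $Q(\Xi)\to\sum_{s\ge1}2^{-s}|\gamma(s)|>0$ in probability. For a uniform permutation $\pi$, it also gives
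\[
EQ(\Xi^\pi)\le\frac1{m(m-1)}\sum_{j\ne j'}|\gamma(j-j')|+o(1)\to0.
\]
Since $0\le W/m^2-Q\le1/m$, it follows that $E\hat\alpha(\beta)\le\Pr\{W(Y^\pi)\ge W(Y)\}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
In this proof $n$ is the sample length, and the sample is $Z_1,\dots,Z_n$. By translation, take $\mu=0$. Let $P_F$ be the law of the sample under $(\beta,F)$. We prove the following claim by induction on $n$: a bounded measurable function $g$ on $\mathbb R^n$ with mean zero under all $P_F$, $F\in\mathcal F_0$, has mean zero under every stationary process whose $n$-dimensional law has a density. The theorem follows by taking $g$ to be the conditional probability that $\beta\in\mathcal C$ given the sample, minus $1-\alpha$. The claim is trivial for $n=0$.

\emph{Step 1: the coefficients of a linear form.} For $x\in\mathbb R^n$, put $\tilde x(z)=\sum_tx_tz^{n-t}$. Then $\sum_tx_tZ_t=\sum_jc_j(x)a_{n-j}$, where $\sum_jc_j(x)z^j=\tilde x(z)c_\beta(z)$. Let $P$ be a nonzero real polynomial with a zero of order $i\ge0$ at one. Since $d-i$ is not an integer, Darboux's method shows that the coefficients of $Pc_\beta$ are asymptotic to a nonzero multiple of $j^{d-i-1}$. In particular, they are nonzero for all large $j$. Apply this to $\tilde x$ and to $(1-z)\tilde x$. For $x\ne0$, the sequence $c_j(x)$ tends to zero and is eventually nonzero and strictly monotone.

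\emph{Step 2: an algebra of characteristic functions.} Let $\mathcal A$ be the complex linear span of the functions $\hat P_F(x)=\prod_j\hat F(c_j(x))$, where $F$ has mean zero and moments of all orders. This class of distributions contains the point mass at zero and is closed under convolution and reflection. So $\mathcal A$ is an algebra that contains the constants and is closed under conjugation. Its members are smooth with bounded derivatives of every order, because $Z_t$ has all moments. It contains the nondegenerate Gaussian function $G=\hat P_{N(0,1)}$. Writing $\vee$ for the inverse Fourier transform, the hypothesis gives
\begin{equation}\label{annih}
\int g\,(Gh)^\vee=0\qquad(h\in\mathcal A).
\end{equation}

Let $\Psi\in C_c^\infty(\mathbb R\setminus\{0\})$ satisfy $\Psi(-y)=\overline{\Psi(y)}$. It is the Fourier transform of a real Schwartz function whose integral and first moment vanish. Let $F_+$ and $F_-$ be the centered compound Poisson laws whose L\'evy densities are the positive and negative parts of that function. Both have all moments, $\hat P_{F_-}$ has no zeros, and
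\begin{equation}\label{ratio}
\hat P_{F_+}/\hat P_{F_-}=\exp S_\Psi,\qquad S_\Psi(x)=\sum_j\Psi(c_j(x)).
\end{equation}
The sum is locally finite. Every function in $C_c^\infty(\mathbb R\setminus\{0\})$ is a complex linear combination of two such $\Psi$. Fix $x$ with $x_1x_n\ne0$.

(a) \emph{The algebra separates $x$ from every other point.} Suppose that all its members agree at $x$ and $y$. Applying \eqref{ratio} to all real multiples of $\Psi$ gives $S_\Psi(x)=S_\Psi(y)$. By linearity, this holds for every $\Psi\in C_c^\infty(\mathbb R\setminus\{0\})$. The sequences $c_j(x)$ and $c_j(y)$ therefore take the same nonzero values with the same multiplicities. Their tails are strictly monotone, so $c_{j+i}(y)=c_j(x)$ for some integer $i$ and all large $j$. Thus $(\tilde y-z^i\tilde x)c_\beta$ has finitely many nonzero coefficients, and Step 1 gives $\tilde y=z^i\tilde x$. Now $\tilde x$ has degree $n-1$ and nonzero constant term, while $\tilde y$ is a polynomial of degree at most $n-1$. Hence $i=0$ and $y=x$.

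(b) \emph{The algebra contains local coordinates at $x$.} Suppose that all its members have zero derivative at $x$ in a direction $w$. By \eqref{ratio}, $\sum_j\Psi'(c_j(x))c_j(w)=0$ for every $\Psi$. For large $j$, the value $c_j(x)$ is nonzero, isolated and taken only once. Choosing $\Psi$ supported near it gives $c_j(w)=0$. Step 1 then gives $w=0$.

\emph{Step 3: the Fourier transform of $g$.} By (b), there are real $h_1,\dots,h_n\in\mathcal A$ that form a coordinate system on an open neighbourhood $O$ of $x$. The set $\{G=G(x)\}\setminus O$ is compact. By (a), we can add finitely many real members of $\mathcal A$ so that the map $\mathbf h=(G,h_1,h_2,\dots)$ takes the value $\mathbf h(x)$ only at $x$. Since $G$ vanishes at infinity, some open ball $O'$ about $\mathbf h(x)$ has $\mathbf h^{-1}(O')\subset O$.

Let $\eta$ be smooth, with compact support in $\mathbf h^{-1}(O')$. Express $\eta/G$ in the coordinates $h_1,\dots,h_n$, and multiply by a smooth cutoff that is supported in $O'$ and equals one on $\mathbf h(\operatorname{supp}\eta)$. This gives a smooth function $\Upsilon$ with $\eta=G\cdot\Upsilon(\mathbf h)$ on all of $\mathbb R^n$. On a cube containing the range of $\mathbf h$, approximate $\Upsilon$ and its derivatives up to order $n$ uniformly by polynomials $P_j$. Then $P_j(\mathbf h)\in\mathcal A$, and $G\cdot P_j(\mathbf h)\to\eta$ in $L^2$ together with all derivatives up to order $n$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the inverse transforms converge in $L^1$. So \eqref{annih} gives $\int g\,\eta^\vee=0$. Since $x$ was arbitrary subject to $x_1x_n\neq0$, the distributional Fourier transform of $g$ is supported in $\{x_1=0\}\cup\{x_n=0\}$.

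\emph{Step 4: reduction of the sample length.} Take a real Schwartz function $\vartheta$ on $\mathbb R$ whose Fourier transform equals one near zero, and let $\vartheta_R=R^{-1}\vartheta(\cdot/R)$. Let $\mathcal K_R$ and $\mathcal K_R'$ denote convolution with $\vartheta_R$ in the first and in the last variable. The Fourier multiplier of $(1-\mathcal K_R')(1-\mathcal K_R)$ vanishes on a neighbourhood of the two hyperplanes. By Step 3,
\[
g=\mathcal K_Rg+\mathcal K_R'(1-\mathcal K_R)g\quad\text{almost everywhere}.
\]
Both terms are bounded in $L^\infty$ uniformly in $R$, so they have weak-$*$ limits along some sequence $R\to\infty$. For each fixed $y$, $\|\vartheta_R(\cdot+y)-\vartheta_R\|_{L^1}\to0$. Hence the first limit does not depend on the first variable, and the second does not depend on the last. Thus there are bounded functions $g_1$ and $g_2$ with
\[
g(z_1,\dots,z_n)=g_1(z_2,\dots,z_n)+g_2(z_1,\dots,z_{n-1})\quad\text{almost everywhere}.
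\]
Under every stationary process whose $n$-dimensional law has a density, it follows that
\[
Eg(Z_1,\dots,Z_n)=E(g_1+g_2)(Z_1,\dots,Z_{n-1}).
\]
This includes the laws $P_F$ with $F\in\mathcal F_0$. The induction hypothesis therefore applies to $g_1+g_2$, and the claim follows.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K., Lieberman, O. and Marmer, V. (2006). Higher-order improvements of the parametric bootstrap for long-memory Gaussian processes. \emph{J. Econometrics} 133, 673--702.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 1227--1248.
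\item Chan, N. H., Chen, K. and Yau, C. Y. (2014). On the Bartlett correction of empirical likelihood for Gaussian long-memory time series. \emph{Electron. J. Statist.} 8, 1460--1490.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
\item Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 271--288.
\item Delgado, M. A. and Velasco, C. (2005). Sign tests for long-memory time series. \emph{J. Econometrics} 128, 215--251.
\item DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\item Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 786--817.
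\item Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 2054--2080.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\item Koul, H. L. and Schick, A. (1997). Efficient estimation in nonlinear autoregressive time-series models. \emph{Bernoulli} 3, 247--277.
\item Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.
\item Ling, S. (2003). Adaptive estimators and tests of stationary and nonstationary short- and long-memory ARFIMA--GARCH models. \emph{J. Amer. Statist. Assoc.} 98, 955--967.
\item Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. \emph{Ann. Statist.} 38, 1341--1362.
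\item Monti, A. C. (1997). Empirical likelihood confidence regions in time series models. \emph{Biometrika} 84, 395--405.
\item Mykland, P. A. (1995). Dual likelihood. \emph{Ann. Statist.} 23, 396--421.
\item Nachbin, L. (1949). Sur les alg\`ebres denses de fonctions diff\'erentiables sur une vari\'et\'e. \emph{C. R. Acad. Sci. Paris} 228, 1549--1551.
\item Nordman, D. J. and Lahiri, S. N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. \emph{Ann. Statist.} 34, 3019--3050.
\item Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 124--133.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
\item Piyadi Gamage, R. D., Ning, W. and Gupta, A. K. (2016). Adjusted empirical likelihood for long-memory time series models. arXiv:1604.06170.
\item Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. \emph{Ann. Statist.} 33, 1800--1842.
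\item S\"oze, K. (2017). Real zeroes of random polynomials, I. Flip-invariance, Tur\'an's lemma, and the Newton--Hadamard polygon. \emph{Israel J. Math.} 220, 817--836.
\item Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \emph{Ann. Statist.} 53.
\item Yau, C. Y. (2012). Empirical likelihood in long-memory time series models. \emph{J. Time Series Anal.} 33, 269--275.
\end{list}}

\end{document}
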